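\documentclass[12pt,reqno]{amsart}
\usepackage[left=3cm,top=2cm,right=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbf{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hX}{\hat X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Weak recovery with hidden positions]{Sharp Weak Recovery Thresholds for Soft Geometric Block Models with a Monotone Kernel and Hidden Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the soft geometric block model on the torus with a fixed number $k$ of communities and unobserved positions, in the regime where the communities are barely visible. We assume that the underlying kernel is a fixed, nonincreasing and nonconstant function of the distance, that the degrees grow faster than $\log n$, and that the effect of the labels is dominated by the edge variance. For symmetric communities, we prove that weak recovery has a sharp threshold in terms of an integrated Fisher information $\lambda$. The critical value is that of the ordinary block model with diverging degrees, and it equals $1$ when $k=2$. For every $k$, a polynomial-time spectral algorithm that knows the kernels succeeds as soon as $\lambda>1$. It needs no non-resonance condition, and it works for parameters at which no adjacency eigenvector is correlated with the labels. We also prove, for arbitrary community proportions and perturbations that depend on the pair of labels, that revealing all positions adds only $o(n)$ information about the labels.
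\end{abstract}

\maketitle

\section{Introduction and Main Results}

Two people may be friends because they share an interest, or because they live on the same street. A network records the friendship but not its cause. To find communities in a spatial network one must therefore separate two effects, and the spatial one is often much the stronger. How weak can the community effect be before this separation becomes impossible?

In the absence of geometry, the question leads to the weak recovery threshold of the stochastic block model (SBM). For two symmetric communities, one can beat a random guess exactly when a signal-to-noise ratio exceeds $1$. This was predicted in~\cite{DKMZ} and proved in~\cite{Mas,MNS1,MNS2}. When the degrees diverge, the problem reduces to low-rank matrix estimation in Gaussian noise, for which the limiting mutual information is known~\cite{DAM,LM}.

For geometric models there is an extensive theory when the positions of the vertices are \emph{observed}~\cite{ABS,AKL,GJ,GNW}. Less is known when they are \emph{hidden}. Exact recovery in the hard geometric block model is studied in~\cite{GMPS,YS}, and the robustness of spectral methods to geometric noise in~\cite{PP}. Avrachenkov, Bobu and Dreveton~\cite{ABD} introduced the soft geometric block model (SGBM) and found that its communities are carried by an interior eigenvector of the adjacency matrix. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended this to $k$ communities. They asked what can be done when their conditions on the Fourier coefficients fail, when the communities are not symmetric, and when the degrees are sublinear. Avrachenkov, Sibemberg and Van Werde~\cite{ASV} then treated inhomogeneous geometries and superlogarithmic degrees for proportional kernels, and asked for sharp information-theoretic thresholds in their setting.

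In~\cite{ABD,AAHMS,ASV}, the labels change the edge probabilities by a constant factor. We consider the scale at which the communities disappear, which is smaller by the square root of the degree, and we find the exact threshold on the torus.

\subsection{Soft Geometric Block Model}
Let $\T=\R^d/\mathbb Z^d$, with the $\ell_\infty$ distance $\|\cdot\|$. The integers $d\ge1$ and $k\ge2$ are fixed. Each vertex $i\in[n]$ has a uniform position $X_i\in\T$ and a label $\sigma_i\in[k]$ with a fixed law $\pi$, all independent. Write $X_{ij}=X_i-X_j$. Given $X$ and $\sigma$, the edges of $G$ are independent, and its adjacency matrix $A$ satisfies
\begin{equation}\label{model}
\Pp(A_{ij}=1\mid X,\sigma)=\rho\Big(F(X_{ij})+\frac{g_{\sigma_i\sigma_j}(X_{ij})}{\sqrt D}\Big),\qquad D=n\rho .
\end{equation}
The functions $F$ and $g_{ab}$ do not depend on $n$, and the mean degree is of order $D$. We make three assumptions throughout.
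\begin{itemize}
\item[(A1)] $F(x)=f(\|x\|)$, where $f\colon[0,\frac12]\to[0,1]$ is nonincreasing and is not constant on $(0,\frac12)$.
\item[(A2)] Either $\rho=1$, or $\rho\to0$ and $D/\log n\to\infty$. We put $v=F(1-F)$ in the first case and $v=F$ in the second.
\item[(A3)] Each $g_{ab}=g_{ba}$ is a measurable function of $\|x\|$, and $|g_{ab}|\le Cv$ for some constant $C$.
\end{itemize}
No continuity is required, so both Waxman kernels and kernels $p\mathbf 1(\|x\|\le r)$ with $0<p<1$ and $0<r<\frac12$ are covered. Condition (A3) excludes the hard model with two different radii. Quotients by $v$ are set to $0$ where $v=0$.

The model is \emph{symmetric} if $\pi$ is uniform and $g_{ab}=(k\mathbf 1(a=b)-1)g$. This is the SGBM of~\cite{AAHMS}, with independent labels and with
\[
F_{in}=\rho\big(F+(k-1)g/\sqrt D\big),\qquad F_{out}=\rho\big(F-g/\sqrt D\big).
\]
Writing $\bar F=(F_{in}+(k-1)F_{out})/k$, we define
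\begin{equation}\label{lambda}
\lambda=\int_{\T}\frac{g^2}{v}=\lim_{n\to\infty}\frac n{k^2}\int_{\T}\frac{(F_{in}-F_{out})^2}{\bar F(1-\bar F)},
\end{equation}
and we assume that $\lambda>0$.

The loss $\ell(\sigma,\hat\sigma)$ is the fraction of misclassified vertices, minimized over relabelings of $\hat\sigma$. It never exceeds $1-1/k$. An estimator achieves \emph{weak recovery} if $\limsup_n\E\,\ell(\sigma,\hat\sigma)<1-1/k$. Estimators may be randomized and may use the parameters of the model. Here is an informal version of our result.

\begin{theorem}\label{informal}
There is a constant $\lambda_k\le1$, depending only on $k$ and with $\lambda_2=1$, such that the following hold for the symmetric model under \textup{(A1)--(A3)}.
\begin{itemize}
\item[(a)] If $\lambda<\lambda_k$, weak recovery is impossible, even if the positions are revealed.
\item[(b)] If $\lambda>\lambda_k$, weak recovery is possible from the graph alone.
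\item[(c)] If $\lambda>1$, a spectral algorithm achieves it from the graph alone in polynomial time.
\end{itemize}
\end{theorem}

We briefly describe the proof. If the positions were known, one would subtract $\rho F(X_{ij})$ from $A_{ij}$ and multiply by $(g/v)(X_{ij})$. Such score matrices come from low-rank matrix estimation~\cite{LKZ,PWBM}. With known positions, our problem is close to the labelled SBM~\cite{HLM} and to spiked matrices with a variance profile~\cite{BDMKLZ,BR,GKKZ}, and we rely on that theory.

The difficulty is that the geometry is $\sqrt D$ times stronger than the signal. For a smooth kernel, one cannot expect to locate a vertex more accurately than $D^{-1/2}$. Subtracting the estimated geometry then leaves an error \emph{as large as the signal}. We show that, with suitable weights, this error is close in operator norm to $E+E^T$, where all rows of $E$ lie in a known space of bounded dimension. It can thus be projected away, although it is unknown. This is in the spirit of sample splitting and orthogonal scores in semiparametric statistics~\cite{Cher}. The singular part of $F$ is handled by letting the weights vanish near it.

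After the reweighting, the community signal has the nonnegative kernel $g^2/v$. Its Fourier coefficient at $0$ strictly dominates all the others. The informative eigenvalue therefore moves to the top of the spectrum, and no resonance can occur.

To state the algorithms, let $e_z(x)=e^{2\pi\mathrm i\langle z,x\rangle}$ for $z\in\mathbb Z^d$, and let
\[
\Phi(x)=\sqrt2\,(\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_d,\sin2\pi x_d)^T .
\]
Let $\Pi_l$ be the projection of $\R^{2d}$ onto the $l$-th pair of coordinates. We write $|\cdot|$ for Euclidean and Frobenius norms.

\begin{algorithm}[H]
\caption{Estimating the positions}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Adjacency matrix $A$, a number $\gamma\in(0,1)$.
\STATE Let $n_0=\lceil\gamma n\rceil$, $R=[n_0]$, $S=[n]\setminus R$ and $N=|S|$.
\STATE Let the columns of $Y$ be orthonormal eigenvectors of the adjacency matrix of $G[R]$ for its eigenvalues number $2,\dots,2d+1$ in decreasing order. Let $Y_j\in\R^{2d}$ be the $j$-th row of $\sqrt{n_0}\,Y$.
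\STATE Choose $O'$ in a $1/n$-net of the orthogonal group $O(2d)$ to minimize $\Psi(O')=n_0^{-1}\sum_{j\in R}\sum_l(|\Pi_lO'Y_j|-\sqrt2)^2$.
\STATE For $j\in R$, let $\hX_j$ maximize $\langle\Phi(x),O'Y_j\rangle$.
\STATE For $i\in S$, let $\hX_i$ maximize $\langle\Phi(x),\sum_{j\in R}A_{ij}\Phi(\hX_j)\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Spectral clustering with the geometry removed}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $A$, $\rho$, $F$, a weight function $w$, numbers $\gamma$, $L$, $K$.
\STATE Run Algorithm~\ref{alg1}, and put $\hX_{ij}=\hX_i-\hX_j$.
\STATE Form the $S\times S$ matrix $\hat M^w$ with zero diagonal and entries $w(\hX_{ij})(A_{ij}-\rho F(\hX_{ij}))/\sqrt D$.
\STATE Let $Q$ project onto the orthogonal complement of the vectors $(e_z(\hX_i))_{i\in S}$ with $\|z\|\le L$.
\STATE Let the columns of $V$ be orthonormal eigenvectors for the $k-1$ largest eigenvalues of $Q\hat M^wQ$, and let $x$ be the first column.
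\STATE For $i\in S$, let $y_i$ be $\sqrt N x_i$ truncated to $[-K,K]$. For $i\in R$, let $y_i=0$. Independently, set $\hat\sigma_i=1$ with probability $(1+y_i/K)/2$, and $\hat\sigma_i=2$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $d=1$, $k=2$, $\rho=1$, $F=\frac12\mathbf 1(\|x\|\le\frac14)$ and $g=b\mathbf 1(\|x\|\le\frac1{40})$. Then $\lambda=b^2/5$. Weak recovery is impossible if $b^2<5$, and Algorithm~\ref{alg2} achieves it if $b^2>5$. By Proposition~\ref{adjacency} below, no eigenvector of $A$ is correlated with the labels as long as $b^2\le50$.
\end{example}

Section~\ref{sec:statement} contains the formal statements. Section~\ref{sec:positions} analyzes Algorithm~\ref{alg1}, and Section~\ref{sec:plugin} proves our main tool. Section~\ref{sec:spectral} analyzes Algorithm~\ref{alg2}, and Section~\ref{sec:info} establishes the threshold. Open questions are in Section~\ref{sec:final}, and auxiliary results are in the appendix.

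\section{Statement of the main results}\label{sec:statement}

Choose $s_1,\dots,s_k\in\R^{k-1}$ with $\langle s_a,s_b\rangle=k\mathbf 1(a=b)-1$. A uniformly chosen $s_a$ has mean zero and identity covariance. For positive semidefinite matrices $B,\Gamma$ of order $k-1$, and a standard Gaussian vector $\mathsf Z$, put
\begin{align*}
\psi(B)&=\E\log\frac1k\sum_{a}\exp\big(s_a^T\sqrt{2B}\,\mathsf Z+2s_a^TBs_1-s_a^TBs_a\big),\\
\psi^*(\Gamma)&=\sup_{B\succeq0}\big(\tr(B\Gamma)-\psi(B)\big).
\end{align*}
Define
\[
\varphi_k(\lambda)=\sup_{\Gamma\succeq0}\Big(\frac\lambda4|\Gamma|^2-\psi^*(\Gamma)\Big),\qquad
\lambda_k=\inf_{0\ne\Gamma\succeq0}\frac{4\psi^*(\Gamma)}{|\Gamma|^2}.
\]
Thus $\varphi_k(\lambda)=0$ for $\lambda\le\lambda_k$, and $\varphi_k(\lambda)>0$ otherwise. These are the free energy and the threshold of the Gaussian model that describes the symmetric SBM with diverging degrees~\cite{LKZ,LM}.

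\begin{theorem}\label{threshold}
Consider the symmetric model under \textup{(A1)--(A3)}.
\begin{itemize}
\item[(a)] The normalized mutual informations $I(\sigma;G)/n$ and $I(\sigma;G,X)/n$ both converge to $(k-1)\lambda/4-\varphi_k(\lambda)$.
\item[(b)] If $\lambda<\lambda_k$, every estimator based on $(G,X)$ has $\E\,\ell(\sigma,\hat\sigma)\to1-1/k$.
\item[(c)] If $\lambda>\lambda_k$, some estimator based on $G$ alone achieves weak recovery.
\end{itemize}
Moreover, $\lambda_k\le1$ for every $k$, and $\lambda_2=1$.
\end{theorem}

The estimator in (c) takes exponential time. Above $\lambda=1$ we have an efficient one. For a set of $N$ vertices, let $U$ be the $N\times(k-1)$ matrix with rows $s_{\sigma_i}^T/\sqrt N$. Its columns are asymptotically orthonormal.

\begin{theorem}\label{algorithm}
Consider the symmetric model under \textup{(A1)--(A3)}, with $\lambda>1$, and form $U$ on $S$. For every $\epsilon>0$ there are $\gamma\le\epsilon$, $w$ and $L$ such that the following hold for large $n$, with probability at least $1-\epsilon$.
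\begin{itemize}
\item[(a)] The $k-1$ largest eigenvalues of $Q\hat M^wQ$ are within $\epsilon$ of $\lambda+1$.
\item[(b)] For every unit vector $x$ in the column space of $V$, the overlap $|U^Tx|^2$ is within $\epsilon$ of $1-1/\lambda$.
\end{itemize}
If $\epsilon$ is small and $K$ is large, Algorithm~\ref{alg2} achieves weak recovery in polynomial time.
\end{theorem}

The eigenvalue used in~\cite{ABD,AAHMS} is $n(\mu_{in}-\mu_{out})/k=\sqrt D\int g$, where $\mu_{in}=\int F_{in}$ and $\mu_{out}=\int F_{out}$. The corresponding signal-to-noise ratio is $\lambda_A=(\int g)^2/\int v$. By Cauchy--Schwarz, $\lambda_A\le\lambda$, with equality only if $g$ is proportional to $v$. One may have $\lambda_A=0$ while $\lambda$ is arbitrarily large.

\begin{proposition}\label{adjacency}
Consider the symmetric model under \textup{(A1)--(A3)}, and form $U$ on $[n]$. If $\lambda_A\le1$, the maximum of $|U^Tx|$ over all unit eigenvectors $x$ of $A$ tends to $0$ in probability.
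\end{proposition}

The next result needs no symmetry between the communities.

\begin{theorem}\label{free}
Under \textup{(A1)--(A3)}, for arbitrary $\pi$ and $(g_{ab})$, we have $I(\sigma;X\mid G)=o(n)$.
\end{theorem}

It matters that $F$ is not constant. Take $d=1$, $k=2$, $F=\frac12$ and $g(x)=b\cos2\pi x$. The edge probabilities then depend only on the points $X_i+\frac12\mathbf 1(\sigma_i=2)$, which are independent of $\sigma$. So $G$ is independent of $\sigma$, however large $\lambda$ is.

Our main tool compares $\hat M^w$ with the matrix that one would form from the true positions. For a bounded function $h$ of $\|x\|$, let $M^h$ have zero diagonal and entries
\[
M^h_{ij}=h(X_{ij})\big(A_{ij}-\rho F(X_{ij})\big)/\sqrt D .
\]
Let $\xi_i\in\R^d$ be the error of $\hX_i$, as defined in Proposition~\ref{positions}.

\begin{theorem}\label{plugin}
Assume \textup{(A1)--(A3)}. Fix $\gamma\in(0,1)$, $\epsilon>0$ and a bounded measurable function $h$ of $\|x\|$. There are a continuous function $w$ of $\|x\|$ and an odd trigonometric polynomial $u\colon\T\to\R^d$ such that, for large $n$ and with probability at least $1-\epsilon$,
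\[
\|\hat M^w-M^h-E-E^T\|_{\op}\le\epsilon,\qquad\text{where}\quad E_{ij}=-\frac{\sqrt D}{n}\langle\xi_i,u(\hX_{ij})\rangle .
\]
Here all matrices are indexed by $S$.
\end{theorem}

We use $O_P$ and $o_P$ in their usual sense, and a.a.s.\ means with probability tending to $1$.

\section{Estimating the positions}\label{sec:positions}

Changing $f$ on a countable set does not change the law of $G$. We may therefore assume that
\begin{equation}\label{mixture}
F(x)=c_0+\nu\big([\|x\|,\tfrac12)\big)=c_0+\int\mathbf 1(\|x\|\le r)\,d\nu(r),
\end{equation}
where $c_0\ge0$ and $\nu$ is a nonzero measure on $(0,\frac12)$ of mass at most $1$.

\begin{lemma}\label{fourier}
The Fourier transform $\hat F$ takes a common value $\alpha>0$ on the $2d$ vectors with $|z|=1$. Moreover, $\hat F(0)>\alpha>\sup_{|z|>1}|\hat F(z)|$.
\end{lemma}

\begin{proof}
The Fourier transform of $\mathbf 1(\|x\|\le r)$ is $\prod_l a_r(z_l)$, where $a_r(0)=2r$ and $a_r(j)=\sin(2\pi rj)/(\pi j)$. For $0<r<\frac12$ and $|j|\ge2$ we have $a_r(0)>a_r(\pm1)>|a_r(j)|$. Integrate against $\nu$, and use that $\hat F(z)\to0$ as $|z|\to\infty$.
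\end{proof}

Eigenvectors have been used to estimate latent positions before; see for instance~\cite{ADC}. We need a rate without logarithmic factors, together with conditional independence. Let $\mathcal R$ be the $\sigma$-field generated by $G[R]$ and by the positions and labels in $R$.

\begin{proposition}\label{positions}
Fix $\gamma$. There are an $\mathcal R$-measurable isometry $T$ of $\T$ and an $\mathcal R$-measurable $\Lambda\ge1$, with $\Lambda=O_P(1)$, such that the following holds. For $i\in S$, let $\xi_i\in[-\frac12,\frac12)^d$ represent $\hX_i-TX_i$. Given $\mathcal R$, the triples $(X_i,\sigma_i,\xi_i)$ are independent, and
\begin{equation}\label{xi}
\E\big[\|\xi_i\|^4\mid\mathcal R,X_i,\sigma_i\big]\le\frac{\Lambda^4}{D^2},\qquad
\max_{i\in S}\|\xi_i\|=O_P\Big(\sqrt{\frac{\log n}{D}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the eigenspace.} Let $A'$ be the adjacency matrix of $G[R]$ divided by $n_0\rho$. Let $F'$ be the $R\times R$ matrix with zero diagonal and entries $F(X_{ij})/n_0$. Lemma~\ref{wigner} and~\eqref{model} give $\|A'-F'\|_\op=O_P(D^{-1/2})$. By~\cite[Theorem~3.1]{KG}, the spectrum of $F'$ converges to $(\hat F(z))_z$ in $\ell_2$, up to rearrangement. So, by Lemma~\ref{fourier}, the eigenvalues number $2,\dots,2d+1$ of $A'$ tend to $\alpha$, and the others stay away from $\alpha$.

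Let $\Phi_R$ have rows $\Phi(X_j)^T/\sqrt{n_0}$. Since $\int F(x-y)\Phi(y)\,dy=\alpha\Phi(x)$, a variance computation gives $\E|F'\Phi_R-\alpha\Phi_R|^2=O(1/n)$. Hence $|(A'-\alpha)\Phi_R|=O_P(D^{-1/2})$. The spectral gap gives the same bound for $|(I-YY^T)\Phi_R|$. Also $\Phi_R^T\Phi_R=I+O_P(n^{-1/2})$. Thus some orthogonal matrix $O$ satisfies
\begin{equation}\label{embedding}
\frac1{n_0}\sum_{j\in R}|Y_j-O\Phi(X_j)|^2=O_P(1/D).
\end{equation}

\emph{Step 2: the alignment.} The point of the net closest to $O^T$ has $\Psi=O_P(1/D)$, and so does the minimizer $O'$. Put $P_l=(O'O)^T\Pi_l(O'O)$. By~\eqref{embedding} and the boundedness of $\Phi$,
\[
\frac1{n_0}\sum_{j\in R}\big(\Phi(X_j)^TP_l\Phi(X_j)-2\big)^2=O_P(1/D).
\]
On the finite-dimensional space of trigonometric polynomials of degree at most $2$, the empirical norm and the $L^2$ norm are a.a.s.\ within a factor $2$. So $\Phi^TP_l\Phi$ is within $O_P(D^{-1/2})$ of a constant in $L^2$.

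For symmetric $P$, expanding into Fourier modes shows that $\Phi^TP\Phi$ is constant if and only if $P$ is a linear combination of $\Pi_1,\dots,\Pi_d$. Hence $P_l$ is within $O_P(D^{-1/2})$ of such a combination. Since $P_l$ is a projection of rank two, Weyl's inequality shows that it is within $O_P(D^{-1/2})$ of a single $\Pi_{l'}$. The map $l\mapsto l'$ is a.a.s.\ a permutation, because $\sum_lP_l=I$.

It follows that $O'O$ is within $O_P(D^{-1/2})$ of an orthogonal matrix that permutes the $d$ coordinate planes. Such a matrix sends $\Phi(x)$ to $\Phi(Tx)$, where $T$ permutes, reflects and translates the coordinates. Now $\Phi(\hX_j)$ is a point of $\Phi(\T)$ nearest to $O'Y_j$, so
\begin{equation}\label{reference}
\frac1{n_0}\sum_{j\in R}|\Phi(\hX_j)-\Phi(TX_j)|^2=O_P(1/D).
\end{equation}

\emph{Step 3: the other vertices.} Cubes form a VC class. By~\eqref{mixture} and the maximal inequality for such classes~\cite[Theorem~2.14.1]{VW},
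\begin{equation}\label{vc}
\sup_x\Big|\frac1{n_0}\sum_{j\in R}F(x-X_j)\Phi(X_j)-\alpha\Phi(x)\Big|=O_P(n^{-1/2}).
\end{equation}
For $i\in S$, let $Z_i=(\alpha n_0\rho)^{-1}\sum_{j\in R}A_{ij}\Phi(\hX_j)$ and $\bar Z_i=\E[Z_i\mid\mathcal R,X_i,\sigma_i]$. By~\eqref{model}, \eqref{reference} and~\eqref{vc}, all the numbers $\sqrt D\,|\bar Z_i-\Phi(TX_i)|$ are bounded by one $\mathcal R$-measurable variable, which is $O_P(1)$.

Given $\mathcal R$, $X_i$ and $\sigma_i$, the vector $Z_i-\bar Z_i$ is a sum of independent centered terms of size $O(1/D)$ and total variance $O(1/D)$. Its fourth moment is $O(D^{-2})$. By Bernstein's inequality, its maximum over $i$ is $O_P(\sqrt{\log n/D})$. Finally, $\Phi(\hX_i)$ is a point of $\Phi(\T)$ nearest to $Z_i$, so $\|\xi_i\|\le C|Z_i-\Phi(TX_i)|$. This proves~\eqref{xi}. The independence holds because $\hX_i$ depends only on $\mathcal R$ and on the edges from $i$ to $R$.
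\end{proof}

Given $\mathcal R$, the points $TX_i$ with $i\in S$ are independent and uniform, and they have the same mutual distances as the $X_i$. Whenever we work inside $S$, we therefore take $T$ to be the identity. By~\eqref{xi} and Chebyshev's inequality,
\begin{equation}\label{sumxi}
\sum_{i\in S}\|\xi_i\|^2\le2n\Lambda^2/D\quad\text{a.a.s.}
\end{equation}
Algorithm~\ref{alg1} does not look at the edges inside $S$. Given $X$, $\sigma$ and $\hX$, these edges are still independent, with law~\eqref{model}.

\section{Proof of Theorem~\ref{plugin}}\label{sec:plugin}

Fix $\eta\in(0,1)$. In this section, the constants $C$ do not depend on $\eta$. We use the following consequence of Hoeffding's inequality: for a fixed bounded function $\phi$,
\begin{equation}\label{rows}
\max_{i\in S}\Big|\frac1N\sum_{j\in S\setminus\{i\}}\phi(X_{ij})-\int\phi\Big|=o_P(1).
\end{equation}

By the Lebesgue decomposition and inner regularity, $\nu$ is a sum of three positive measures $\nu_0,\nu_1,\nu_2$. Here $\nu_0$ has a bounded density, $\nu_1$ is supported on a compact set $\mathcal Z$ of Lebesgue measure zero, and $\nu_2$ has mass at most $\eta$. Accordingly, \eqref{mixture} gives $F=c_0+F_0+F_1+F_2$. Choose a continuous function $w$ of $\|x\|$ that vanishes when $\|x\|$ is in some neighborhood of $\mathcal Z$, and that satisfies $|w|\le\|h\|_\infty$ and $\|w-h\|_2\le\eta$. For $i\neq j$,
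\begin{equation}\label{split}
\begin{split}
\hat M^w_{ij}-M^h_{ij}={}&\big(w(\hX_{ij})-h(X_{ij})\big)\frac{A_{ij}-\rho F(X_{ij})}{\sqrt D}\\
&+\frac{\sqrt D}{n}\sum_{p=0}^2w(\hX_{ij})\big(F_p(X_{ij})-F_p(\hX_{ij})\big).
\end{split}
\end{equation}
We treat the four resulting matrices in turn.

\emph{The change of weights.} By~\eqref{xi}, \eqref{rows} and the uniform continuity of $w$, every row sum of $(w(\hX_{ij})-h(X_{ij}))^2$ is a.a.s.\ at most $2\eta^2n$. Condition on $X$, $\sigma$ and $\hX$. The mean of the first matrix in~\eqref{split} then has Frobenius norm at most $C\eta$. By Lemma~\ref{wigner}, its centered part has operator norm at most $C\eta+o_P(1)$.

\emph{The singular part $F_1$.} If $w(\hX_{ij})\ne0$, then $\|\hX_{ij}\|$ is at least a fixed positive distance from $\mathcal Z$. By~\eqref{xi}, a.a.s.\ no point of $\mathcal Z$ lies between $\|X_{ij}\|$ and $\|\hX_{ij}\|$ for any such pair. So this matrix is a.a.s.\ zero.

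\emph{The remainder $F_2$.} Put $\omega(x,t)=\nu_2([\|x\|-2t,\|x\|+2t])$. The density of $\|X_{12}\|$ is bounded, so $\int\omega(x,t)\,dx\le C\eta t$. Moreover,
\[
|F_2(X_{ij})-F_2(\hX_{ij})|\le\Omega_{ij}+\Omega_{ji},\qquad \Omega_{ij}=\mathbf 1(i\ne j)\,\omega(X_{ij},\|\xi_i\|).
\]
It suffices to bound $\|\Omega\|_\op$. Let $t_l=2^l\Lambda/\sqrt D$ for $l\ge0$, and let $S_l$ be the set of $i$ for which $l$ is the least index with $\|\xi_i\|\le t_l$. Only $O(\log n)$ values of $l$ can occur. By~\eqref{xi}, we have $\Pp(i\in S_l\mid\mathcal R,X_i)\le16^{1-l}$. Entrywise, $\Omega\le\sum_l\Omega^{(l)}$, where
\[
\Omega^{(l)}_{ij}=\mathbf 1(i\in S_l,\ i\neq j)\,\omega(X_{ij},t_l).
\]
Apply the Chernoff bound conditionally on $\mathcal R$ and on the position that indexes the row or column. Since $nt_l\ge\sqrt n$, a.a.s.\ and for all $l$, the row sums of $\Omega^{(l)}$ are at most $Cn\eta t_l$, and its column sums are at most $C(n\eta t_l16^{-l}+\log n)$. The operator norm is at most the geometric mean of these two bounds, so
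\[
\|\Omega^{(l)}\|_\op\le Cn\eta t_l4^{-l}+C\sqrt{nt_l\log n}.
\]
By~\eqref{xi}, the largest $t_l$ with $S_l\ne\emptyset$ is $O_P(\sqrt{\log n/D})$. Summing over the nonempty classes gives
\[
\frac{\sqrt D}{n}\|\Omega\|_\op\le C\Lambda\eta+O_P\Big(\big(\sqrt D\,(\log n)^{3/2}/n\big)^{1/2}\Big)=C\Lambda\eta+o_P(1).
\]

\emph{The Lipschitz part $F_0$.} By Rademacher's theorem, the bounded functions
\[
r_t(x)=\sup_{0<\|y\|\le t}\frac{|F_0(x+y)-F_0(x)-\langle y,\nabla F_0(x)\rangle|}{\|y\|}
\]
tend to $0$ almost everywhere as $t\to0$. The bounded vector field $w\nabla F_0$ is odd. Hence we may fix $t>0$ and an odd trigonometric polynomial $u$ such that $\phi=r_t+|w\nabla F_0-u|$ satisfies $\|\phi\|_2\le\eta$.

We have $\hX_{ij}=X_{ij}+\xi_i-\xi_j$, and $\max_i\|\xi_i\|=o_P(1)$. So a.a.s., for all $i\neq j$,
\begin{multline*}
\big|w(\hX_{ij})\big(F_0(X_{ij})-F_0(\hX_{ij})\big)+\langle\xi_i-\xi_j,u(\hX_{ij})\rangle\big|\\
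\le C\big(\|\xi_i\|+\|\xi_j\|\big)\big(\phi(X_{ij})+\eta\big).
\end{multline*}
By~\eqref{sumxi} and~\eqref{rows}, the squares of the right-hand sides sum to at most $Cn^2\Lambda^2\eta^2/D$. Since $u$ is odd,
\[
E_{ij}+E_{ji}=-\frac{\sqrt D}{n}\langle\xi_i-\xi_j,u(\hX_{ij})\rangle .
\]
Thus the term $p=0$ of~\eqref{split} is a.a.s.\ within $C\Lambda\eta$ of $E+E^T$ in Frobenius norm.

Altogether, $\|\hat M^w-M^h-E-E^T\|_\op\le C\Lambda\eta+o_P(1)$. The variable $\Lambda$ is $O_P(1)$ and does not depend on $\eta$. The theorem follows by taking $\eta$ small. \qed

\section{Analysis of Algorithm~\ref{alg2}}\label{sec:spectral}

In this section the model is symmetric, and we write $\sigma_{ij}=\langle s_{\sigma_i},s_{\sigma_j}\rangle$. We work on a set of $N=(1-\gamma)n+O(1)$ vertices, allowing $\gamma=0$.

Generate $A_{ij}$ by comparing an independent uniform variable with the probability~\eqref{model}. Comparing the same variable with $\rho F(X_{ij})$ gives a matrix $A^0$ such that $(X,A^0)$ is independent of $\sigma$. Define $W^h$ like $M^h$, with $A^0$ in place of $A$. Given $X$ and $\sigma$, the entries of $M^h-W^h$ have mean $(hg)(X_{ij})\sigma_{ij}/n$ and variance $O(1/(n\sqrt D))$. For a real even trigonometric polynomial $p$, let $P^p$ be the matrix with entries $p(X_{ij})\sigma_{ij}/n$. Lemma~\ref{wigner} and a Frobenius bound give
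\begin{equation}\label{spiked}
\|M^h-W^h-P^p\|_\op\le k\|hg-p\|_2+o_P(1).
\end{equation}

Put $\kappa^2=(1-\gamma)\int h^2v$, assumed positive, and $\theta_z=(1-\gamma)\hat p(z)$. Let $m(\zeta)=\int(\zeta-t)^{-1}\,d\mu_{\rm sc}(t)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2\kappa,2\kappa]$. Then $\zeta=1/m+\kappa^2m$. For real $\theta$, the function $m/(1-\theta m)$ is the Stieltjes transform of a probability measure $\mu_\theta$. This measure has no atom if $|\theta|\le\kappa$. Otherwise it has exactly one atom, of mass $1-\kappa^2/\theta^2$, at $\theta+\kappa^2/\theta$. The next lemma follows the finite-rank method of~\cite{BGN}.

\begin{lemma}\label{bbp}
Let $B=W^h+B_1+B_2$, where the symmetric matrices $B_1$ and $B_2$ are functions of $(X,A^0)$, the rank of $B_1$ is $o(n)$, and $|B_2|^2=o_P(n)$.
\begin{itemize}
\item[(a)] For nonreal $\zeta$, we have $U^T(\zeta-B-P^p)^{-1}U\to\frac{m(\zeta)}{1-\theta_0m(\zeta)}I$ in probability.
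\item[(b)] Suppose also that $\|B\|_\op\le2\kappa+o_P(1)$. Each $z$ with $\theta_z>\kappa$ contributes $k-1$ eigenvalues of $B+P^p$ that converge in probability to $\theta_z+\kappa^2/\theta_z$. All other eigenvalues are at most $2\kappa+o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_z$ have rows $e_z(X_i)s_{\sigma_i}^T/\sqrt N$, so that $U_0=U$ and $P^p=(N/n)\sum_z\hat p(z)U_zU_z^*$. Condition on $(X,A^0)$. The vectors $s_{\sigma_i}$ are independent and centered, with identity covariance, and $|(\zeta-B)^{-1}|^2=O(N)$. A variance computation gives $U_z^*(\zeta-B)^{-1}U_{z'}=t(B)I+o_P(1)$, where
\[
t(B)=\frac1N\sum_ie_{z'-z}(X_i)\big((\zeta-B)^{-1}\big)_{ii}.
\]
The resolvents of $B$ and $W^h$ differ by $O(\operatorname{rank}B_1+\sqrt N|B_2|)$ in trace norm. Hence $t(B)=t(W^h)+o_P(1)$.

Resampling $X_i$ and the uniform variables of the pairs $\{i,j\}$ with $j<i$ changes $W^h$ by a matrix of rank at most two. So it changes $t(W^h)$ by $O(1/N)$, and $t(W^h)$ concentrates around its mean. If $z\ne z'$, this mean is $0$, because the law is invariant under a common translation of the positions. If $z=z'$, it tends to $m(\zeta)$, by~\eqref{rows} and Lemma~\ref{wigner}(b).

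Put the finitely many matrices $U_z$ side by side in a matrix $\mathbf U$, and write $P^p=\mathbf U\Theta\mathbf U^*$ with $\Theta$ diagonal. We have shown that $\mathbf G(\zeta)=\mathbf U^*(\zeta-B)^{-1}\mathbf U\to m(\zeta)I$. Part (a) follows from the identity
\[
\mathbf U^*(\zeta-B-P^p)^{-1}\mathbf U=(I-\mathbf G\Theta)^{-1}\mathbf G .
\]
Under the hypothesis of (b), Vitali's theorem makes the convergence of $\mathbf G$ locally uniform off $[-2\kappa,2\kappa]$, in probability. Since $\det(\zeta-B-P^p)=\det(\zeta-B)\det(I-\mathbf G\Theta)$, part (b) follows from Hurwitz's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{algorithm}]
Take $h=g/v$ and put $\Delta=hg=g^2/v$. Since $\Delta\ge0$ and $\hat\Delta(z)\to0$, we have
\[
\sup_{z\ne0}|\hat\Delta(z)|<\hat\Delta(0)=\lambda .
\]
Fix a small $\gamma$ such that $\lambda'=(1-\gamma)\lambda>1$, and a small $\epsilon'>0$. Take $w$ and $u$ from Theorem~\ref{plugin} with accuracy $\epsilon'$, and let $L$ be the degree of $u$. Every row of $E$ is a trigonometric polynomial of degree at most $L$ in $\hX_j$. So $EQ=0$, and therefore
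\[
Q(E+E^T)Q=0 .
\]

Define $Q_0$ like $Q$, using the true positions. The vectors $(e_z(X_i)/\sqrt N)_i$ are asymptotically orthonormal, so~\eqref{xi} gives $\|Q-Q_0\|_\op=o_P(1)$. The labels are independent of the positions, so $Q_0U_z=U_z+o_P(1)$. Let $p$ be a Fej\'er mean of $\Delta$ with $k\|\Delta-p\|_2\le\epsilon'$, and let $B=Q_0W^hQ_0$. By~\eqref{spiked}, with probability at least $1-\epsilon'-o(1)$,
\begin{equation}\label{close}
\|Q\hat M^wQ-(B+P^p)\|_\op\le3\epsilon'.
\end{equation}

The matrix $B-W^h$ has bounded rank, and $\|B\|_\op\le2\kappa+o_P(1)$ by Lemma~\ref{wigner}. So Lemma~\ref{bbp} applies, with $\kappa^2=\theta_0=\lambda'$ and $|\theta_z|\le(1-\gamma)|\hat\Delta(z)|$. By part (b), the $k-1$ largest eigenvalues of $B+P^p$ tend to $\lambda'+1$. They are separated from the others by a gap that is bounded below uniformly in $p$ and in small $\gamma$. Let $V'$ be a matrix of corresponding orthonormal eigenvectors. By part (a),
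\[
U^TV'V'^TU\to(1-1/\lambda')I .
\]
As $U^TV'$ is a square matrix, $V'^TUU^TV'$ has the same limit. Parts (a) and (b) of the theorem now follow from~\eqref{close}, Weyl's inequality and the Davis--Kahan theorem, if $\gamma$ and $\epsilon'$ are small enough.

For the rounding step, truncation gives $N^{-1}\sum_{i\in S}|\sqrt Nx_i-y_i|\le1/K$. Hence
\[
\Big|\frac1N\sum_{i\in S}y_is_{\sigma_i}\Big|\ge|U^Tx|-\frac{\sqrt k}{K}.
\]
Since $n^{-1}\sum_is_{\sigma_i}=o_P(1)$, the random rounding satisfies
\[
\frac1n\sum_is_{\hat\sigma_i}s_{\sigma_i}^T=\frac{s_1-s_2}{2K}\Big(\frac1n\sum_{i\in S}y_is_{\sigma_i}\Big)^T+o_P(1).
\]
For small $\epsilon$ and large $K$, the expected norm of this matrix is bounded away from zero. Lemma~\ref{overlap} gives weak recovery. The net in Algorithm~\ref{alg1} has $n^{O(d^2)}$ points, so the running time is polynomial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{adjacency}]
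Take $\gamma=0$ and $h=1$. Off the diagonal, $A/\sqrt D-M^1$ has entries $\sqrt DF(X_{ij})/n$. Replacing $F$ by a Fej\'er mean of slowly growing order writes this matrix as $B_1+B_2$, with $\operatorname{rank}B_1=o(n)$ and $\E|B_2|^2=o(D)+O(1)=o(n)$.

Apply~\eqref{spiked} and Lemma~\ref{bbp}(a), with $p$ a Fej\'er mean of $g$ of arbitrarily large order. We obtain that $U^T(\zeta-A/\sqrt D)^{-1}U$ converges to the Stieltjes transform of $\mu_\theta I$, where $\theta=\int g$ and $\kappa^2=\int v$. If $\lambda_A\le1$, then $\mu_\theta$ has no atom. So the largest atom of the spectral measure with transform $\tr U^T(\zeta-A/\sqrt D)^{-1}U$ tends to $0$ in probability. This atom bounds $|U^Tx|^2$ for every unit eigenvector $x$.
\end{proof}

\section{The information-theoretic threshold}\label{sec:info}

We start with the general model~\eqref{model}. Put $h_{ab}=g_{ab}/v$, $\Delta_{ab}=g_{ab}^2/v$ and $v_n=F(1-\rho F)$. Note that $v_n/v\to1$ uniformly where $v>0$. Given $(G,X)$, the posterior probability of $\tau\in[k]^n$ is
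\[
\mathsf p(\tau)=\frac{\pi(\tau)e^{\mathcal L(\tau)}}{Z},\qquad Z=\sum_\tau\pi(\tau)e^{\mathcal L(\tau)},
\]
where $\pi(\tau)=\prod_i\pi(\tau_i)$ and
\[
\mathcal L(\tau)=\sum_{i<j}\log\big(1+y_{ij}(\tau)\big),\qquad
y_{ij}(\tau)=\frac{g_{\tau_i\tau_j}}{v_n}(X_{ij})\,\frac{A_{ij}-\rho F(X_{ij})}{\sqrt D}.
\]

\begin{lemma}\label{expansion}
We have $\max_\tau|\mathcal L(\tau)-H(\tau)|=o_P(n)$, where
\[
H(\tau)=\sum_{i<j}\Big(M_{ij}^{h_{\tau_i\tau_j}}-\frac{\Delta_{\tau_i\tau_j}(X_{ij})}{2n}\Big).
\]
\end{lemma}

\begin{proof}
Since $|y_{ij}|\le C/\sqrt D$, we have $\log(1+y_{ij})=y_{ij}-(\frac12+o(1))y_{ij}^2$ uniformly. Given $X$ and $\sigma$, the variables $y_{ij}(\tau)^2$ are independent, are at most $C/D$, and have means $(1+o(1))\Delta_{\tau_i\tau_j}(X_{ij})/n$. By Bernstein's inequality, their sum deviates from its mean by $\epsilon n$ with probability at most $2e^{-c(\epsilon)nD}$. This allows a union bound over $\tau$.

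The sum of the $y_{ij}(\tau)$ equals $\frac12\sum_{a,b}\mathbf 1_a^TM^{g_{ab}/v_n}\mathbf 1_b$, where $\mathbf 1_a$ is the indicator vector of $\{i:\tau_i=a\}$. By Lemma~\ref{wigner}, replacing $g_{ab}/v_n$ by $h_{ab}$ changes each matrix by $o_P(1)$ in operator norm.
\end{proof}

\begin{lemma}\label{surrogate}
For every $\epsilon>0$ and every sufficiently small $\gamma$, there are a set $\mathcal T\subset[k]^n$ and a function $\hat H$, both determined by $G$, with the following properties. A.a.s.\ $\sigma\in\mathcal T$, and for large $n$,
\[
\Pp\Big(\max_{\tau\in\mathcal T}|\hat H(\tau)-\mathcal L(\tau)|\le\epsilon n\Big)\ge1-\epsilon .
\]
\end{lemma}

\begin{proof}
The matrices $M^{h_{ab}}$ a.a.s.\ have norm at most $C$. So deleting from $H$ the pairs that meet $R$ changes it by at most $C\sqrt\gamma\,n$, which is at most $\epsilon n/2$ for small $\gamma$. Fix such a $\gamma$, and fix $\epsilon'>0$.

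Apply Theorem~\ref{plugin} to each $h_{ab}$ with accuracy $\epsilon'$, obtaining $w_{ab}$, $u_{ab}$ and $E^{ab}$. Let $L$ bound the degrees of the $u_{ab}$. Choose continuous functions $\Delta'_{ab}$ of $\|x\|$ within $\epsilon'$ of $\Delta_{ab}$ in $L^1$. For $\delta>0$, define
\begin{align*}
\hat H(\tau)&=\sum_{i<j\text{ in }S}\Big(\hat M_{ij}^{w_{\tau_i\tau_j}}-\frac{\Delta'_{\tau_i\tau_j}(\hX_{ij})}{2n}\Big),\\
\mathcal T&=\Big\{\tau:\Big|\sum_{j\in S:\,\tau_j=b}e_z(\hX_j)\Big|\le\delta n\ \text{ for all }b\in[k]\text{ and }0<\|z\|\le L\Big\}.
\end{align*}
By~\eqref{xi} and the law of large numbers, $\sigma\in\mathcal T$ a.a.s. The polynomials $u_{ab}$ are odd, so they have no constant term. Hence, by~\eqref{sumxi}, a.a.s.\ every $\tau\in\mathcal T$ satisfies
\[
|\mathbf 1_a^TE^{ab}\mathbf 1_b|\le\frac{\sqrt D}{n}\sum_{i\in S}\|\xi_i\|\,C_u\delta n\le2C_u\Lambda\delta n,
\]
where $C_u$ depends only on the $u_{ab}$. The remaining errors total at most $C\epsilon'n+o_P(n)$, outside an event of probability $k^2\epsilon'$. Choose $\epsilon'$ small, and then $\delta$ small.
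\end{proof}

Let $\mathsf q$ be the probability measure on $\mathcal T$ proportional to $\pi(\tau)e^{\hat H(\tau)}$. If this is undefined, let $\mathsf q=\pi$. The measure $\mathsf q$ is determined by $G$. On the event of Lemma~\ref{surrogate},
\begin{equation}\label{compare}
e^{-2\epsilon n}\,\mathsf p(\tau)\le\mathsf q(\tau)\le e^{2\epsilon n}\,\frac{\mathsf p(\tau)}{\mathsf p(\mathcal T)}\qquad\text{for all }\tau\in\mathcal T,
\end{equation}
provided that $\mathsf p(\mathcal T)>0$. In fact $\mathsf p(\mathcal T)\to1$ in probability, since $\E\,\mathsf p(\mathcal T)=\Pp(\sigma\in\mathcal T)$.

\begin{proof}[Proof of Theorem~\ref{free}]
Let $\mathsf q'=\frac12(\mathsf q+k^{-n})$. Relative entropy is nonnegative, so
\[
I(\sigma;X\mid G)\le\E\log\frac{\mathsf p(\sigma)}{\mathsf q'(\sigma)}.
\]
The logarithm is always at most $n\log k+\log2$. By~\eqref{compare}, it is at most $2\epsilon n+\log2$ with probability at least $1-\epsilon-o(1)$. As $\epsilon$ is arbitrary, the theorem follows.
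\end{proof}

From now on the model is symmetric. Write $\Delta=g^2/v$ and $\tau_{ij}=\langle s_{\tau_i},s_{\tau_j}\rangle$. We allow additional observations $Y^\beta_{ij}=\sqrt{\beta/n}\,\sigma_{ij}+\mathsf Z_{ij}$ for $i<j$, where $\beta\ge0$ and the $\mathsf Z_{ij}$ are independent standard Gaussians. Their log-likelihood ratio is then included in $\mathcal L$, $H$ and $Z$.

\begin{lemma}\label{energy}
We have $n^{-1}\log Z\to\varphi_k(\lambda+\beta)$ in probability, and
\[
\frac1nI(\sigma;G,X,Y^\beta)\to\frac{(k-1)(\lambda+\beta)}4-\varphi_k(\lambda+\beta).
\]
\end{lemma}

\begin{proof}
We use Lindeberg's method, as in~\cite{DAM,GKKZ}. Put $a_{ij}=(\Delta(X_{ij})+\beta)/n$ and $M_{ij}=M^{g/v}_{ij}+\sqrt{\beta/n}\,Y^\beta_{ij}$. Then
\[
H(\tau)=\sum_{i<j}\big(M_{ij}\tau_{ij}-\tfrac12a_{ij}\tau_{ij}^2\big).
\]
By Lemma~\ref{expansion}, it suffices to study $\mathcal F=\log\sum_\tau k^{-n}e^{H(\tau)}$. Given $X$ and $\sigma$, the $M_{ij}$ are independent. They have means $a_{ij}\sigma_{ij}$, variances $(1+o(1))a_{ij}$, and centered third absolute moments $O(1/(n\sqrt D))$. The first three derivatives of $\mathcal F$ in each $M_{ij}$ are bounded. So replacing the $M_{ij}$ one at a time by $N(a_{ij}\sigma_{ij},a_{ij})$ variables changes $\E[\mathcal F\mid X,\sigma]$ by $o(n)$, uniformly.

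The Efron--Stein inequality gives $\Var(\mathcal F\mid X,\sigma)=O(n)$. In the Gaussian model, changing one pair $(X_i,\sigma_i)$ changes $O(n)$ parameters by $O(1/n)$ each, and so it changes the conditional mean by $O(1)$. Therefore $\mathcal F$ is within $o_P(n)$ of its expectation in the Gaussian model.

Divide $\T$ into $J$ congruent cubes, and let $b_{cc'}$ be the average of $\Delta(x-y)+\beta$ over $x\in c$ and $y\in c'$. Replacing $na_{ij}$ by the corresponding average changes the Gaussian expectation by at most $Cn$ times the $L^1$ error of this approximation, which tends to $0$ as $J\to\infty$. We now apply Theorem~\ref{cmx}. Translation invariance gives $J^{-1}\sum_{c'}b_{cc'}=\lambda+\beta$ for every $c$. Since $b_{cc'}\ge0$,
\[
\frac1{J^2}\sum_{c,c'}b_{cc'}\tr(\Gamma_c\Gamma_{c'})\le\frac{\lambda+\beta}{J}\sum_c|\Gamma_c|^2,
\]
with equality when all $\Gamma_c$ coincide. The supremum in Theorem~\ref{cmx} thus equals $\varphi_k(\lambda+\beta)$ for every $J$. This proves the first claim.

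Since $\E\sigma_{ij}^2=k-1$ for $i\neq j$, we have $\mathcal L(\sigma)/n\to(k-1)(\lambda+\beta)/4$ in probability. Also $-\log\mathsf p(\sigma)=n\log k-\mathcal L(\sigma)+\log Z$. This variable is nonnegative, and it exceeds $n\log k+t$ with probability at most $e^{-t}$. After division by $n$ it is therefore uniformly integrable. Its expectation is the conditional entropy of $\sigma$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Part (a) follows from Theorem~\ref{free} and Lemma~\ref{energy} with $\beta=0$.

For (b), choose $\beta>0$ with $\lambda+\beta<\lambda_k$. Lemma~\ref{energy} and the capacity bound for the Gaussian channel give
\[
\frac{(k-1)\beta n}{4}+o(n)=I(\sigma;Y^\beta\mid G,X)\le\frac{\beta}{2n}\sum_{i<j}\E\Var(\sigma_{ij}\mid G,X).
\]
By exchangeability and $\E\sigma_{12}^2=k-1$, it follows that $\E[\sigma_{12}\mid G,X]\to0$ in $L^2$. For any estimator $\hat\sigma$, we obtain
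\[
\E\Big|\frac1n\sum_is_{\hat\sigma_i}s_{\sigma_i}^T\Big|^2=\frac1{n^2}\sum_{i,j}\E\big[\hat\sigma_{ij}\,\E[\sigma_{ij}\mid G,X]\big]\to0 .
\]
Now apply Lemma~\ref{overlap}.

For (c), take $\beta=0$ and put $\varphi=\varphi_k(\lambda)>0$. Let
\[
\mathcal N=\Big\{\tau:\frac1{n^2}\sum_{i<j}\Delta(X_{ij})\tau_{ij}\sigma_{ij}\le\frac\varphi4\Big\}.
\]
For $\tau\in\mathcal N$,
\[
\E\big[e^{\mathcal L(\tau)}\mid X,\sigma\big]=\prod_{i<j}\Big(1+\frac{g^2}{nv_n}(X_{ij})\,\tau_{ij}\sigma_{ij}\Big)\le e^{n\varphi/4+o(n)}.
\]
By Markov's inequality and Lemma~\ref{energy}, a.a.s.\ $\mathsf p(\mathcal N)\le e^{-n\varphi/2}$. Take $\epsilon<\min(\varphi,1)/8$, and draw $\tau$ from $\mathsf q$. By~\eqref{compare}, we have $\tau\notin\mathcal N$ with probability at least $3/4$ for large $n$.

The labels of $\tau$ might be permuted differently in different regions, so we localize. Divide $\T$ into $J$ congruent cubes, define $b_{cc'}$ as above, and put
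\[
\Gamma_c=\frac1n\sum_{i\in S:\,\hX_i\in c}s_{\tau_i}s_{\sigma_i}^T .
\]
All but $o_P(n)$ vertices of $S$ have $X_i$ and $\hX_i$ in the same cube. So, if $\gamma$ is small and $J$ is large, a.a.s.\ every $\tau\notin\mathcal N$ satisfies
\[
\frac\varphi4\le\sum_{c,c'}b_{cc'}\tr(\Gamma_c^T\Gamma_{c'})\le\|\Delta\|_\infty\Big(\sum_c|\Gamma_c|\Big)^2 .
\]
Choose a cube $c$ uniformly at random. Let $\hat\sigma_i=\tau_i$ if $i\in S$ and $\hX_i\in c$, and give independent uniform labels to the other vertices. Then $n^{-1}\sum_is_{\hat\sigma_i}s_{\sigma_i}^T=\Gamma_c+o_P(1)$, and the expected norm of this matrix is bounded away from zero. Lemma~\ref{overlap} proves (c).

Part (b) and Theorem~\ref{algorithm} show that $\lambda_k\le1$. For $k=2$, Gaussian integration by parts gives $\psi'(B)=\E\tanh(2B+\sqrt{2B}\,\mathsf Z)$. This is at most $2B$, since $\tanh$ is odd and $1$-Lipschitz. Hence $\psi(B)\le B^2$ and $\psi^*(\Gamma)\ge\Gamma^2/4$, so $\lambda_2=1$.
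\end{proof}

\section{Final remarks}\label{sec:final}

Under (A1)--(A3), the geometry enters the weak recovery threshold of the symmetric SGBM only through the integral~\eqref{lambda}, and hiding the positions does not move the threshold. For two communities, it is attained by a spectral algorithm. When $\lambda_k<\lambda\le1$, our estimator is not efficient; in the SBM, no efficient algorithm is expected below $\lambda=1$~\cite{DKMZ}. We leave several questions open.
\begin{enumerate}
\item What is the threshold when the degrees are bounded? The positions can then be estimated only partially.
\item Can the threshold be attained without knowing $F$ and $g$?
\item What happens for the inhomogeneous geometries of~\cite{ASV}? The proof of Theorem~\ref{free} uses that an odd function has mean zero, and this fails for a general sampling density.
\end{enumerate}

\appendix
\section{Auxiliary Results}

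Part (a) of the next lemma follows from the norm bounds in~\cite{BBK} or~\cite{LHY}. Part (b) is a case of the semicircle law in~\cite{GNT}.

\begin{lemma}\label{wigner}
Let $W$ be a symmetric matrix of order $\Theta(n)$, with zero diagonal and independent centered entries above the diagonal. Assume that $|W_{ij}|\le C/\sqrt D$ and $\E W_{ij}^2\le C/n$, where $D/\log n\to\infty$. Let $\kappa>0$ be a constant.
\begin{itemize}
\item[(a)] If $\max_i\sum_j\E W_{ij}^2\le\kappa^2+o(1)$, then $\|W\|_\op\le2\kappa+o_P(1)$.
\item[(b)] If $\sum_j\E W_{ij}^2\to\kappa^2$ uniformly in $i$, the expected empirical spectral distribution of $W$ converges to the semicircle law on $[-2\kappa,2\kappa]$.
\end{itemize}
\end{lemma}

\begin{theorem}[Chen, Mourrat and Xia]\label{cmx}
Split $[n]$ into a fixed number $J$ of classes of sizes $n/J+o(n)$, and let $c(i)$ be the class of $i$. Let $(b_{cc'})$ be symmetric with nonnegative entries, and put $a_{ij}=b_{c(i)c(j)}/n$. Let $\sigma$ be uniform on $[k]^n$ and, given $\sigma$, let $M_{ij}\sim N(a_{ij}\sigma_{ij},a_{ij})$ be independent for $i<j$. Then
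\[
\frac1n\E\log\sum_\tau k^{-n}\exp\sum_{i<j}\big(M_{ij}\tau_{ij}-\tfrac12a_{ij}\tau_{ij}^2\big)
\]
converges to
\[
\sup_{\Gamma_1,\dots,\Gamma_J\succeq0}\Big(\frac1{4J^2}\sum_{c,c'}b_{cc'}\tr(\Gamma_c\Gamma_{c'})-\frac1J\sum_c\psi^*(\Gamma_c)\Big).
\]
\end{theorem}

This is a special case of~\cite[Theorem~1.1]{CMX}, which does not require $(b_{cc'})$ to be positive semidefinite. To match the notation there, take $p=2$ and $t=\frac14$. Let the $i$-th row of the signal be the vector of $(\R^{k-1})^J$ with $s_{\sigma_i}$ in block $c(i)$ and zeros elsewhere. These rows are independent and bounded. Use one observation channel for each pair $(c,c')$. The limit in~\cite{CMX} is then
\[
\sup_{q\succeq0}\ \inf_{B\succeq0}\Big(\frac1J\sum_c\psi(B_{cc})-\tr(Bq)+\frac14\sum_{c,c'}b_{cc'}\tr(q_{cc}q_{c'c'})\Big),
\]
where the subscripts denote diagonal blocks. Restricting $B$ to block-diagonal matrices gives the stated expression as an upper bound, with $\Gamma_c=Jq_{cc}$. For block-diagonal $q$ the restriction changes nothing, so equality holds.

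\begin{lemma}\label{overlap}
There are $c_k,C_k>0$ such that, for all $\sigma,\tau\in[k]^n$ and $\Gamma=n^{-1}\sum_is_{\tau_i}s_{\sigma_i}^T$,
\[
c_k|\Gamma|\le1-\frac1k-\ell(\sigma,\tau)\le C_k|\Gamma| .
\]
\end{lemma}

\begin{proof}
Let $P_{ab}$ be the fraction of vertices with $\tau_i=a$ and $\sigma_i=b$, so that $\Gamma=\sum_{a,b}P_{ab}s_as_b^T$. The middle expression is the maximum of $\sum_aP_{a,\varpi(a)}$ over permutations $\varpi$, minus the average of the same sums. View this expression and $|\Gamma|$ as functions of an arbitrary real matrix $P$. Both are continuous, nonnegative and positively homogeneous. Both are unchanged by adding a matrix of the form $(x_a+y_b)_{a,b}$, and both vanish only on such matrices. For the middle expression, this is seen by comparing permutations that differ by a transposition. The result follows from the compactness of the unit sphere of the quotient space.
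\end{proof}

\end{document}
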